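# The Number of Failures Needed to Learn Minimax-Based Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax-optimal policy never spends more than the optimal worst-case cost, but an agent that is still learning will sometimes do so. We determine how often this must happen. Consider tasks with $n$ states, $m$ state-action pairs and returns in $[0,1]$, where $n$ and the horizon are at least polylogarithmic. The least achievable number of trials that exceed the optimal worst-case cost by more than $\epsilon$ is $m\min\{1/\epsilon,\sqrt{n/\epsilon}\}$, up to logarithmic factors. It drops to $m\min\{1/\epsilon,n\}$ if the agent is told a feasible cost limit. Every algorithm whose loss vanishes in the limit, including Q-hat-learning, can be forced to fail on the order of $m/\epsilon$ times. The lower bounds rest on a small minimax-based task that computes an average. The same construction approximates every expectation-based task by a minimax-based one of nearly the same size, and reduces simple stochastic games to mean-payoff games in polynomial time.

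**Keywords:** Reinforcement Learning, Minimax Criterion, Mistake Bounds, Q-Hat-Learning, Games on Graphs

## 1. Introduction

In reinforcement learning, an agent has to act before it knows what its actions cost. This is a particular concern when a resource is limited, as it is for a robot that must reach its goal on one battery charge. Heger (1994, 1996) proposed the minimax criterion for such tasks: a policy is judged by the largest return, that is, total discounted cost, that it can produce. He introduced Q-hat-learning for this criterion and bounded the loss from acting on a given imperfect value function. He also observed that convergence to the optimal value function yields an optimal policy after a finite time.

These results do not say how often the battery runs out during learning. Let the agent make an unlimited number of trials from the same starting state, and call a trial a *failure* if its return exceeds the optimal worst-case return by more than $\epsilon$. An agent that knows the task never fails. We ask for the least number of failures that a learning agent can guarantee. As the minimax criterion suggests, we assume nothing about how the environment chooses among the possible outcomes of an action.

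Two informal examples show what is involved. In the first, a robot selects one of several routes whose energy consumption varies. It can always take the route with the smallest worst consumption seen so far. A route on which it fails is then never taken again, so it fails at most once per route, even for $\epsilon=0$.

In the second example, the agent buys one of $T$ levels of insurance, after which the environment may cause damage. If the agent keeps buying more cover than the damage seen so far requires, the environment can let it overpay forever. Once it buys the cheapest sufficient cover, the environment can produce a larger damage. This forces about $T$ failures, which is unremarkable for a task with $T$ actions. We will see, however, that the whole insurance menu fits into $O(\log^2T)$ states with two actions each.

The following table summarizes our results. Here $n$ is the number of states, $m$ is the number of state-action pairs, and $L$ is a logarithmic factor defined in Section 4.

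| Learner | Failures that suffice | Failures that can be forced |
|---|---|---|
| Its loss vanishes in the limit | $2m/\epsilon$ | $\Omega(m/\epsilon)$ |
| It may use the tolerance $\epsilon$ | $O(m\min\{1/\epsilon,\sqrt{nL/\epsilon}\})$ | $\Omega(m\min\{1/\epsilon,\sqrt{n/(\epsilon\log n)}\})$ |
| It is also told a feasible limit | $O(m\min\{1/\epsilon,nL\})$ | $\Omega(m\min\{1/\epsilon,n/\log n\})$ |

The first upper bound follows from a known argument in real-time search (Korf, 1990; Koenig, 2001), which is the closest earlier work. To our knowledge the other five entries are new. There is also the simple observation that an optimistic planner fails at most once for every distinct outcome. This gives $mn$ failures when the transition determines the cost, but no bound when costs vary as they do in Heger's tasks.

Work on games with an unobserved opponent bounds the cumulative regret against the minimax value (Tian, Wang, Yu & Sra, 2021; Appel & Kosoy, 2025; Liu, Luo, Ratliff & Zhang, 2026). It covers stochastic games, but its bounds grow with the number of trials and do not limit the number of failures. For expectation-based tasks, the number of trials with an $\epsilon$-suboptimal policy scales as $\epsilon^{-2}$ (Dann & Brunskill, 2015).

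Section 2 gives the definitions and two basic theorems. Sections 3 and 4 describe Q-hat-learning and our algorithm. Section 5 states the results, whose proofs are in the appendices.

## 2. Basic Definitions and Theorems

Let $S$ be a set of $n$ states with a starting state $s$. Let $A$ be a finite set of at least two actions, $m=n|A|$, and $0<\gamma<1$. We write $\log$ for the logarithm to base two.

A *task* assigns to every pair $(i,a)$ a nonempty set $O(i,a)$ of possible *outcomes* $(j,c)$, where $j$ is a successor state and $c\ge0$ is an immediate cost. Its optimal value function and Q-function are the unique solution of

$$V^*(i)=\min_{a}Q^*(i,a),\qquad Q^*(i,a)=\sup_{(j,c)\in O(i,a)}\,[c+\gamma V^*(j)].$$

Except in Section 5.3, we scale the costs so that their discounted sum is at most one along every possible path from every state. Hence $0\le Q^*\le1$.

A *trial* begins in $i_0=s$. In step $t$ the learner chooses $a_t$ and observes an outcome $(i_{t+1},c_t)\in O(i_t,a_t)$. An *environment* is any rule, possibly randomized and dependent on the whole past, that chooses these outcomes and ends each trial after finitely many steps. The *return* of the trial is $R=\sum_t\gamma^tc_t$ and its *loss* is $R-V^*(s)$. For a tolerance $0<\epsilon\le1$, the trial is a *failure* if its loss exceeds $\epsilon$.

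The learner knows $S$, $A$, $\gamma$ and $\epsilon$, but not the sets $O(i,a)$. It may randomize. We define

$$F_\epsilon=\inf_{\text{learner}}\ \sup_{\text{task, environment}}E[\text{number of failures in infinitely many trials}].$$

We define $F_\epsilon^{\rm lim}$ in the same way, except that the learner is first told a *feasible limit* $b_0\ge V^*(s)$, and a failure means $R>b_0+\epsilon$.

Our algorithm needs a kind of median of a family of value functions. The following is a grid version of the tropical median of Comăneci and Joswig (2024). Chen, Li and Yannakakis (2024) use related balanced points to locate fixed points of contractions.

**THEOREM 1** *Let $\delta>0$ and let $(V_h)_{h\in H}$ be a nonempty finite family of functions from $S$ to $\delta\mathbb Z$. There are a function $U$ and numbers $\lambda_h\ge0$, at least one of them zero, such that $U\le V_h+\lambda_h$ for all $h$ and each set*

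$$H_i=\{h\in H:U(i)=V_h(i)+\lambda_h\}$$

*has at least $|H|/n$ elements.*

**Proof:** For $U:S\to\delta\mathbb Z$ put $\lambda_h=\max_i[U(i)-V_h(i)]$ and

$$\Phi(U)=\sum_h\lambda_h-\frac{|H|}{n}\sum_iU(i).$$

A maximum is at least an average, so $\Phi$ is bounded below. Its values lie in $(\delta/n)\mathbb Z$, so it has a minimizer $U$. Adding a constant to $U$ does not change $\Phi$, and we can thus arrange $\min_h\lambda_h=0$. Raising $U(i)$ by $\delta$ raises $\lambda_h$ by $\delta$ for $h\in H_i$ and leaves the other $\lambda_h$ unchanged. Minimality gives $\delta|H_i|-\delta|H|/n\ge0$. ■

Our lower bounds need to compute an average from minima, maxima and fixed costs. For an integer $q\ge1$ and reals $x,y$, let $(x_q,y_q)=(x,y)$ and

$$x_{l-1}=\max(x_l,y_l),\qquad y_{l-1}=\min(x_l,y_l)+2^{l-1}\qquad(l=q,\dots,1).$$

Put $M_q(x,y)=\max(x_0,y_0)$.

**THEOREM 2** *For all $x$ and $y$,*

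$$M_q(x,y)\ge\frac{x+y}{2}+2^{q-1}-\frac12 .$$

*If $|x-y|\le2^q$, then also $M_q(x,y)\le(x+y)/2+2^{q-1}$. If in addition $x$ and $y$ are integers, then $M_q(x,y)=\lfloor(x+y)/2\rfloor+2^{q-1}$.*

**Proof:** Step $l$ raises the sum of the two numbers by $2^{l-1}$. Hence $x_0+y_0=x+y+2^q-1$, which gives the first inequality. Moreover,

$$x_{l-1}-y_{l-1}=|x_l-y_l|-2^{l-1},$$

so $|x_l-y_l|\le2^l$ implies $|x_{l-1}-y_{l-1}|\le2^{l-1}$. Thus $|x-y|\le2^q$ implies $|x_0-y_0|\le1$, which gives the second inequality. For integer arguments $M_q$ is an integer, and the two inequalities determine it. ■

The recursion folds the difference $x-y$ as in constructions for deep networks (Telgarsky, 2016). It can also be read as an auction for the right to choose between $x$ and $y$. A connection between auctions and coin tosses is known from (Lazarus, Loeb, Propp, Stromquist & Ullman, 1999).

## 3. Q-Hat-Learning

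Q-hat-learning (Heger, 1994) maintains a table $\hat Q$, which we initialize to zero. Write $\hat V(i)=\min_a\hat Q(i,a)$. When $(i,a)$ produces the outcome $(j,c)$, the update is

$$\hat Q(i,a)\leftarrow\max\{\hat Q(i,a),\,c+\gamma\hat V(j)\}.$$

By induction, $0\le\hat Q\le Q^*$ however the actions are chosen. Let $\Gamma$ denote the increase of $\sum_{i,a}\hat Q(i,a)$ during a trial. It follows that

$$\sum_{\text{trials}}\Gamma\le m.\tag{1}$$

An action is *greedy* if it minimizes $\hat Q$ in the current state. The next theorem is the argument from real-time search in our notation.

**THEOREM 3** *With greedy actions, the positive losses of Q-hat-learning sum to at most $2m$. In particular, it fails at most $2m/\epsilon$ times.*

## 4. Median-Learning

Q-hat-learning raises its estimates only as far as the observations require. Our algorithm instead performs a binary search over value functions, in the manner of the halving algorithm (Littlestone, 1988). It falls back on Q-hat-learning when a guess turns out to be wrong during a trial.

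### 4.1. Candidates

Let

$$\delta=\frac{\epsilon(1-\gamma)}{8},\qquad L=\ln\frac{17|A|}{\epsilon(1-\gamma)} .$$

A *candidate* $h$ consists of a stationary policy $\pi_h$ and a function $V_h:S\to[0,2]\cap\delta\mathbb Z$. There are at most $e^{nL}$ candidates. An observed outcome $(j,c)$ of $(i,a)$ *refutes* $h$ if

$$a=\pi_h(i)\quad\text{and}\quad c+\gamma V_h(j)>V_h(i).$$

Let $H(b)$ be the current set of unrefuted candidates with $V_h(s)\le b$.

### 4.2. The Algorithm

Median-learning updates $\hat Q$ after every step. Each trial proceeds as follows.

1. Choose as the *level* $b$ the least multiple of $\epsilon/4$ for which $H(b)$ is nonempty. If a feasible limit $b_0$ has been given, take $b=b_0+\epsilon/2$ instead.
2. Apply Theorem 1 to $H(b)$, obtaining $U$ and the sets $H_i$. Let $\pi(i)$ be a most frequent value of $\pi_h(i)$ among $h\in H_i$.
3. Follow $\pi$ until a *violation* occurs, that is, a step with $c_t+\gamma U(i_{t+1})>U(i_t)$.
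4. For the rest of the trial, choose greedy actions for $\hat Q$.

Lemma 2 in Appendix A shows that step 1 always produces a nonempty set. The algorithm makes progress in two ways. Every violation refutes at least a fraction $1/m$ of $H(b)$, and every return far above $b$ causes a large increase of $\hat Q$.

## 5. The Number of Failures

### 5.1. Upper Bounds

**THEOREM 4** *In every task and environment, median-learning fails at most*

$$\min\left\{\frac{4m}{\epsilon},\ 8m\sqrt{\frac{nL}{\epsilon}}\right\}$$

*times.*

Knowing one number, the available amount of the resource, makes the dependence on $1/\epsilon$ logarithmic.

**THEOREM 5** *Given a feasible limit, median-learning fails at most $\min\{4m/\epsilon,\ 2mnL\}$ times in every task and environment.*

### 5.2. Lower Bounds

Both bounds are tight up to logarithmic factors, for every number of actions and even among randomized learners.

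**THEOREM 6** *There are absolute constants $c_1,c_2>0$ such that, if*

$$\epsilon\le\frac1{80},\qquad n\ge c_1\log^2\frac1\epsilon,\qquad\frac1{1-\gamma}\ge c_1\left(\log n+\log^2\frac1\epsilon\right),\tag{2}$$

*then*

$$F_\epsilon\ge c_2\,m\min\left\{\frac1\epsilon,\sqrt{\frac{n}{\epsilon\log n}}\right\},\qquad F_\epsilon^{\rm lim}\ge c_2\,m\min\left\{\frac1\epsilon,\frac{n}{\log n}\right\}.$$

Taking $\epsilon=2^{-\sqrt{n/c_1}}$ shows that exact optimality cannot be learned with polynomially many failures.

**COROLLARY 1** *Let $n$ be sufficiently large, $|A|=2$ and $\gamma\ge1-1/(2n)$. For every learner there are a task and an environment in which the expected number of trials with positive loss is at least $2^{\Omega(\sqrt n)}$.*

Call a learner *consistent* if, for every $\alpha>0$, every task and every environment, almost surely only finitely many trials have loss at least $\alpha$. Greedy Q-hat-learning is consistent by Theorem 3. The next theorem shows that it is optimal among consistent learners up to a constant factor. To improve on it, a learner must be willing to accept a small loss forever.

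**THEOREM 7** *Assume (2). For every consistent learner there are a task and an environment in which the expected number of failures is at least $c_2m/\epsilon$.*

### 5.3. Consequences for Expectation-Based Tasks

Heger (1996) asked why expectation-based and minimax-based tasks have so much in common. Theorem 2 supplies one answer: a minimax-based task can imitate a chance move with few states. Minimax representations of monotone operators with infinitely many actions are known (Rubinov & Singer, 2001). The point of the next theorem is the size.

An expectation-based task has expected costs $r(i,a)\ge0$ and transition probabilities $P(i,a,j)$. Its optimal functions satisfy

$$Q^*_E(i,a)=r(i,a)+\gamma\sum_jP(i,a,j)V_E^*(j),\qquad V_E^*(i)=\min_aQ_E^*(i,a).$$

**THEOREM 8** *Consider an expectation-based task with $z$ nonzero transition probabilities and $V^*_E\le1$, and let $0<\eta\le1/2$. There are a constant $\kappa$ and a minimax-based task, with its own discount factor and*

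$$O\left(z\log^2\frac{n}{\eta(1-\gamma)}\right)$$

*states including $S$, whose optimal Q-function is within $\eta$ of $Q_E^*+\kappa$ on $S\times A$.*

The size is polynomial in the number of digits of precision, which has a consequence for games on graphs. In a *mean-payoff game*, a minimizer and a maximizer move along weighted edges and compete over the long-run average weight. A *discounted game* uses the discounted sum instead, and is a minimax-based task in which each state offers a choice to only one side. A *simple stochastic game* has minimizing, maximizing and fair-coin vertices and two sinks. Its value is the probability of reaching a designated sink under optimal play (Condon, 1992).

Zwick and Paterson (1996) reduced mean-payoff games to discounted games, and these to simple stochastic games. We do not know of an earlier reduction in the opposite direction. Recent preprints give quasipolynomial algorithms for deterministic and for stochastic mean-payoff games (OpenAI, 2026a, 2026b); we do not use them.

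**THEOREM 9** *With numbers encoded in binary, solving simple stochastic games reduces in polynomial time to solving mean-payoff games. Hence mean-payoff games, discounted games and simple stochastic games are polynomial-time equivalent.*

## 6. Conclusions

Under condition (2), we have determined the number of failures needed to learn a minimax-based task up to logarithmic factors. Q-hat-learning is optimal for tolerances above roughly $1/n$. For smaller tolerances the optimal number grows as $\epsilon^{-1/2}$, and it grows at most logarithmically if a feasible limit is known. The lower bounds come from the ability of small minimax-based tasks to sort and to average.

Two questions remain open. Median-learning enumerates exponentially many candidates, and we do not know whether its bounds can be attained in polynomial time. Also, our upper bounds cover Markov decision processes with fixed probabilities, but our lower bounds use environments that react to the past. Fewer failures may suffice when the probabilities are fixed.

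## Appendix A

### Proofs of the Upper Bounds

Within a trial, let $\hat Q_t$ be the table before step $t$ and let $d_t$ be the increase made in that step. Thus $\Gamma=\sum_td_t$.

**LEMMA 1** *If all actions after step $\tau$ of a trial are greedy, then*

$$\sum_{t\ge\tau}\gamma^{t-\tau}c_t\le\hat Q_\tau(i_\tau,a_\tau)+2\sum_{t\ge\tau}d_t .$$

**Proof:** Put $u_t=\hat Q_t(i_t,a_t)$. The update gives $c_t+\gamma\hat V_t(i_{t+1})\le u_t+d_t$. If $t\ge\tau$ is not the last step, then

$$u_{t+1}=\hat V_{t+1}(i_{t+1})\le\hat V_t(i_{t+1})+d_t,$$

and so $c_t+\gamma u_{t+1}\le u_t+2d_t$. For the last step we have $c_t\le u_t+d_t$. Multiply by $\gamma^{t-\tau}$ and sum. ■

**Proof of Theorem 3:** Lemma 1 with $\tau=0$ gives $R\le\hat V_0(s)+2\Gamma\le V^*(s)+2\Gamma$. Now apply (1). ■

**LEMMA 2** *Some candidate with $V_h\le V^*+\epsilon/4$ is never refuted. Every currently unrefuted candidate satisfies $\hat Q(i,\pi_h(i))\le V_h(i)$ for all $i$.*

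**Proof:** Let $\pi_h$ be greedy for $Q^*$ and put $\xi=\delta/(1-\gamma)=\epsilon/8$. Obtain $V_h$ by rounding $V^*+\xi$ up to multiples of $\delta$. Then $V_h\le V^*+\epsilon/4\le2$. Every outcome $(j,c)$ of $(i,\pi_h(i))$ satisfies

$$c+\gamma V_h(j)\le V^*(i)+\gamma(\xi+\delta)\le V^*(i)+\xi\le V_h(i).$$

The second claim follows by induction over the updates. It holds initially, and an outcome of $(i,\pi_h(i))$ that does not refute $h$ satisfies

$$c+\gamma\hat V(j)\le c+\gamma\hat Q(j,\pi_h(j))\le c+\gamma V_h(j)\le V_h(i).\qquad■$$

**LEMMA 3** *Every trial of median-learning at level $b$ satisfies $R\le b+2\Gamma$. For each $b$, at most $2mnL$ trials at that level have $R>b$.*

**Proof:** Some $\lambda_h$ is zero, so $U(s)\le b$. For each state $i$, the set

$$J_i=\{h\in H_i:\pi_h(i)=\pi(i)\}$$

has at least $|H(b)|/m$ elements. Applying Lemma 2 to any $h\in J_i$ gives, at the start of the trial,

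$$0\le\hat Q_0(i,\pi(i))\le V_h(i)\le U(i).\tag{A.1}$$

Summing the inequalities $c_t+\gamma U(i_{t+1})\le U(i_t)$ shows that

$$\sum_{t<\tau}\gamma^tc_t+\gamma^\tau U(i_\tau)\le b\tag{A.2}$$

whenever there is no violation before step $\tau$. A trial without a violation therefore has $R\le b$.

Suppose the first violation occurs in step $\tau$. By (A.1), $\hat Q_\tau(i_\tau,a_\tau)\le U(i_\tau)+\sum_{t<\tau}d_t$. Together with Lemma 1 and (A.2), this gives $R\le b+2\Gamma$.

Write $i=i_\tau$ and let $(j,c)$ be the violating outcome. Every $h\in J_i$ satisfies

$$c+\gamma V_h(j)\ge c+\gamma U(j)-\gamma\lambda_h>U(i)-\lambda_h=V_h(i),$$

and is refuted. After $f$ trials with violations at level $b$, we thus have $|H(b)|\le e^{nL-f/m}$. The level can be used again only if $f\le mnL$. Hence there are at most $mnL+1\le2mnL$ such trials. ■

**Proof of Theorem 4:** By Lemma 2, every level used satisfies $b\le V^*(s)+\epsilon/2$. In particular, every failure has $R>b$. Fix $\rho>0$ and divide the failures into two classes.

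A failure at a level $b\le V^*(s)+\epsilon-\rho$ has $2\Gamma>\rho$ by Lemma 3. By (1), there are at most $2m/\rho$ of these.

All other failures occur at levels in the interval $(V^*(s)+\epsilon-\rho,\ V^*(s)+\epsilon/2]$. For $\rho=\epsilon/2$ this interval is empty, which gives the bound $4m/\epsilon$. For every $\rho$ it contains at most $4\rho/\epsilon$ multiples of $\epsilon/4$. By Lemma 3, the total number of failures is at most

$$\frac{2m}{\rho}+\frac{8mnL\rho}{\epsilon}.$$

Take $\rho=\frac12\sqrt{\epsilon/(nL)}$. ■

**Proof of Theorem 5:** Only the level $b=b_0+\epsilon/2$ is used, and a failure has $R>b+\epsilon/2$. Both bounds follow from Lemma 3 and (1). ■

## Appendix B

### Proofs of the Lower Bounds

We use the theorem of Ajtai, Komlós and Szemerédi (1983): for an absolute constant $c_0$, any $k$ numbers can be sorted by a fixed network of at most $c_0\log k$ layers. Each layer replaces some disjoint pairs by their minimum and maximum.

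**LEMMA 4** *Let $k,w,T\in\{1,2,4,\dots\}$ and $q=\log(4kT^2)$. Let $\alpha>0$ satisfy $40kT^2\alpha\le1$. Suppose that*

$$n\ge2kw+c_0k\log k+3q^2+2$$

*and that $\gamma^D\ge1/2$ for $D=\log w+c_0\log k+q^2+q+2$. Then there is a finite family of tasks with the following property.*

*Suppose a learner almost surely has only finitely many trials of loss at least $\alpha$, in every task of the family and every environment. Then, in some task of the family and some environment, its expected number of trials with loss greater than $T\alpha$ is at least $Tk^2w|A|/8$.*

*If $T=1$, all tasks of the family have the same value $V^*(s)$.*

**Proof:** Put

$$\Delta=4T,\qquad\beta=k\Delta=2^p,\qquad B=\beta T=2^q,\qquad K=w|A|.$$

*The tasks.* We first use undiscounted integer costs, which we call nominal. In a *min state*, the action determines the successor, and surplus actions duplicate others. In a *max state*, all actions have the same outcomes, so the environment determines the successor. There is an absorbing terminal state with zero cost, at which trials end. Unspecified costs are zero. We describe three parts, beginning with the one that a trial visits last.

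1. There are $k$ *groups*. Each is a complete binary tree of min states with $w$ bottom states. Every action of a bottom state is an *exit* to the terminal state, so a group has $K$ exits. The possible costs of exit $e$ are the integers from $0$ to a parameter $\theta(e)\le2B$. The root of group $g$ has value $y_g=\min_{e\in g}\theta(e)$.

2. A sorting network of min and max states, with $k$ states per layer, produces the values $y_{(1)}\le\dots\le y_{(k)}$. Transitions lead from each gate to its inputs. One further max state moves to output $j$ at cost $(k-j)\Delta$. Its value is
$$G(\theta)=\max_j\,[\,y_{(j)}+(k-j)\Delta\,].$$

3. Let $z_0=G(\theta)$ and $C_0=0$. For $t=1,\dots,p$, add states that compute
$$z_t=M_{q-t+1}(z_{t-1},C_{t-1}),\qquad\text{where }C_t=C_{t-1}+2^{q-t}.$$
A transition to the constant input $C_{t-1}$ is a transition to the terminal state with that additional cost. The state that computes $z_p$ is $s$.

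If $0\le G(\theta)\le B$, Theorem 2 gives $z_t=C_t+\lfloor G(\theta)/2^t\rfloor$ by induction. With $C=C_p<B$, the nominal value of $s$ is then

$$C+\lfloor G(\theta)/\beta\rfloor.\tag{B.1}$$

The number of states is within the assumed bound, and we pad it to $n$ with absorbing states of zero cost. The other nonterminal states form at most $D$ layers, with $s$ in layer $0$. Every transition leads to the next layer or to the terminal state.

Multiply each cost incurred in layer $d$ by $\alpha\gamma^{-d}$. The return of a trial and $V^*(s)$ become $\alpha$ times their nominal values. A path collects nominal cost less than $2B$ from the additions in part 3. It then collects either a constant below $B$, or at most $B$ in part 2 and $2B$ at an exit. All returns from all states are therefore at most $5B\alpha\gamma^{-D}\le40kT^2\alpha\le1$, as required.

*The family.* A *key* is a sequence $\sigma=(e_1,\dots,e_k)$ containing one exit from every group, in any order. For $0\le r<T$, the task $(r,\sigma)$ has

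$$\theta(e_l)=\beta(r+1)-1-(k-l)\Delta,$$

and $\theta(e)=\beta(r+1)+\Delta$ at all other exits. In this task $y_{(l)}=\theta(e_l)$ and $G(\theta)=\beta(r+1)-1$. By (B.1), its nominal value is $C+r$. This also proves the claim for $T=1$.

*The environment.* It plays rounds $r=0,\dots,T-1$ and draws a new, uniformly random key for each. A round consists of phases $j=1,\dots,k$. In phase $j$, call the groups containing $e_1,\dots,e_{j-1}$ *closed* and the others *open*. Define auxiliary parameters $\theta'$ to be $0$ at the closed exits and

$$x=\beta(r+1)-(k-j)\Delta$$

at the open exits. Then $G(\theta')=\beta(r+1)$, so $s$ has nominal value $C+r+1$ under $\theta'$.

In max states, the environment chooses a transition that is maximizing under $\theta'$. At the exits it acts as follows.

- At a closed exit, it charges $0$.
- At $e_j$, it charges $0$ and ends the phase. We call this trial a *hit*.
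- At any other open exit, it charges $x+\Delta/2$. We call this trial a *miss*.

Once it stops playing rounds, it charges $0$ at every exit.

Whatever the learner does, the accumulated cost plus the $\theta'$-value of the current state never decreases. If exits were charged according to $\theta'$, the nominal return would thus be at least $C+r+1$. Consequently,

$$\begin{aligned}&\text{every trial of round $r$ other than a hit has nominal return at least }C+r+1,\\&\text{and every miss has nominal return at least }C+r+1+2T.\end{aligned}\tag{B.2}$$

*The charges are possible.* Let $\sigma$ be the key of round $r$. We check that all charges up to the end of that round are possible in task $(r,\sigma)$. Charges in earlier rounds are at most

$$\beta r+\Delta/2\le\beta r+\Delta-1=\theta(e_1),$$

which is the smallest parameter of that task. A miss in phase $j$ of round $r$ occurs outside the key or at some $e_l$ with $l>j$. At such an exit $\theta\ge x+\Delta-1\ge x+\Delta/2$.

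*Every round ends.* Condition on the key of round $r$ being $\sigma$, and stop playing rounds after round $r$. This is a legitimate environment for task $(r,\sigma)$. By (B.2), all trials of round $r$ except at most $k$ hits have loss at least $\alpha$ in that task. By the assumption on the learner, the probability that round $r$ begins and never ends is zero. There are finitely many rounds and keys, so all rounds end almost surely.

*Counting the misses.* Given everything before phase $j$, the exit $e_j$ is uniform among the $lK$ open exits, where $l=k-j+1$. Until the hit, the phase coincides with a run in which every open exit is treated as a miss. The order in which that run first visits the open exits is independent of $e_j$. Since the phase ends almost surely, the expected number of misses is at least $(lK-1)/2\ge lK/4$. Summing over phases and rounds gives at least $Tk^2K/8$ misses in expectation.

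Fix a key $\sigma$ of the last round for which the conditional expectation is at least this large. The conditioned environment is legitimate for task $(T-1,\sigma)$, whose nominal value is $C+T-1$. By (B.2), every miss of every round has loss greater than $T\alpha$ in this task. ■

**Proof of Theorem 6:** Put $\alpha=2\epsilon$. Choose $k$, and then $w$ and $T$, as the largest powers of two with

$$k\le\min\left\{\frac1{80\epsilon},\frac{n}{4(c_0+1)\log n}\right\},\qquad w\le\frac n{4k},\qquad T^2\le\frac1{80k\epsilon}.$$

These exist under (2) if $c_1$ is large. We have $40kT^2\alpha\le1$, $2kw\le n/2$, $c_0k\log k\le n/4$ and $q\le\log(1/\epsilon)$. For large $c_1$, condition (2) also gives $3q^2+2\le n/4$ and $\gamma^D\ge1-D(1-\gamma)\ge1/2$. So Lemma 4 applies.

A learner that violates the assumption of the lemma has infinitely many failures in expectation. Any other learner has, in some task and environment, at least

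$$\frac{Tk^2w|A|}{8}\ge\frac{Tkm}{64}=\Omega\left(m\sqrt{k/\epsilon}\right)$$

failures in expectation. This is the first bound.

For the second, take $T=1$ and announce the common value $V^*(s)$ as the limit. The same argument gives $km/64$ failures. ■

**Proof of Theorem 7:** Take $k=1$, and let $w$ and $T$ be the largest powers of two with $w\le n/4$ and $T\le1/(40\epsilon)$. Put $\alpha=\epsilon/T$. Then $40kT^2\alpha\le1$ and $q\le2\log(1/\epsilon)$, so Lemma 4 applies for large $c_1$. A consistent learner satisfies its assumption. It therefore has at least $Tm/64=\Omega(m/\epsilon)$ trials of loss greater than $\epsilon$ in expectation. ■

## Appendix C

### Proofs of the Results from Section 5.3

**Proof of Theorem 8:** Let $q$ be the least positive integer with $(n+q)2^{-q}\le\eta(1-\gamma)$. Put $M(x,y)=2^{-q}M_q(2^qx,2^qy)$. This function is monotone and commutes with adding a constant to both arguments, so it is nonexpansive in the maximum norm. By Theorem 2, it is within $2^{-q}$ of $(x+y)/2+1/2$ on $[0,1]^2$.

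Consider a pair $(i,a)$ with $d$ possible successors. Round their probabilities to multiples of $2^{-q}$ that sum to one, changing each by at most $2^{-q}$. List the successors with the resulting multiplicities, equal ones consecutively, at the $2^q$ leaves of a complete binary tree. Each height has at most $d$ different constant subtrees and at most $d-1$ nonconstant ones. After merging equal subtrees, at most $2dq$ inner nodes remain.

Let each inner node apply $M$. The resulting circuit $W_{ia}$ has $D=q(q+1)$ layers and $O(dq^2)$ min and max gates. By induction on the height, every $V:S\to[0,1]$ satisfies

$$\Big|W_{ia}(V)-\frac q2-\sum_jP(i,a,j)V(j)\Big|\le(n+q)2^{-q}.\tag{C.1}$$

Turn the gates into states as in Appendix B and use the discount factor $\tilde\gamma=\gamma^{1/(D+1)}$. The pair $(i,a)$ costs $r(i,a)$ and leads to the output gate of $W_{ia}$, which is in layer $1$. Layer $D$ leads back to $S$. Multiply each cost incurred in layer $l$ by $\tilde\gamma^{D+1-l}$. On $S\times A$, the optimal Q-function of this task is the fixed point of the $\gamma$-contraction

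$$\tilde BQ(i,a)=r(i,a)+\gamma W_{ia}\big(\min\nolimits_{a'}Q(\cdot,a')\big).$$

Put $\kappa=\gamma q/(2(1-\gamma))$. Inequality (C.1) gives

$$\|\tilde B(Q_E^*+\kappa)-(Q_E^*+\kappa)\|\le\eta(1-\gamma).$$

Hence the fixed point is within $\eta$ of $Q_E^*+\kappa$. ■

**Proof of Theorem 9:** We use the following standard facts about simple stochastic games (Condon, 1992). It suffices to decide whether $v(s)\le1/2$, where $v$ is the value vector, in a *stopping* game. This is a game in which every pair of strategies reaches one of the sinks $\mathbf0,\mathbf1$ almost surely. The vector $v$ satisfies the local minimum, maximum and average equations with $v(\mathbf0)=0$ and $v(\mathbf1)=1$. Both players have optimal pure stationary strategies. If there are $N$ vertices, every value is rational with denominator at most $4^N$.

Under pure stationary strategies, a stopping game reaches a sink within $N$ steps with probability at least $2^{-N}$ from every vertex. Its expected duration is therefore at most $N2^N$.

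Put $q=4N$. Introduce a real variable $X_i$ for each vertex. Writing $j,j'$ for the successors of $i$, impose

$$\begin{aligned}
X_i&\ge\max(X_j,X_{j'})&&\text{at maximizing vertices},\\
X_i&\ge\min(X_j,X_{j'})&&\text{at minimizing vertices},\\
X_i&\ge M_q(X_j,X_{j'})-2^{q-1}&&\text{at coin vertices},\\
X_{\mathbf1}&\ge X_{\mathbf0}+2^q,\qquad X_{\mathbf0}\ge X_s-2^{q-1}.
\end{aligned}\tag{C.2}$$

We claim that (C.2) has a solution iff $v(s)\le1/2$. If $v(s)\le1/2$, then $X=2^qv$ is a solution by the second inequality of Theorem 2.

Conversely, take a solution and shift it so that $X_{\mathbf0}=0$. The first inequality of Theorem 2 gives $X_i\ge(X_j+X_{j'})/2-1/2$ at coin vertices. Let the minimizer always choose a successor with the smallest $X$, and let the maximizer play optimally. Then $X$ decreases by at most $1/2$ per step in conditional expectation, and $\mathbf1$ is reached with probability at least $v(s)$. Hence

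$$2^{q-1}\ge X_s\ge2^qv(s)-N2^{N-1}.$$

It follows that $v(s)\le\frac12+\frac12N2^{-3N}<\frac12+\frac12\,4^{-N}$. The bound on the denominator forces $v(s)\le1/2$, which proves the claim.

Now give each gate of each $M_q$ its own variable, required to be at least the gate's expression in its input variables. By monotonicity, this does not affect solvability. Every variable is then on the left of exactly one inequality, of the form

$$X_i\ge\max_j\,(c_{ij}+X_j)\qquad\text{or}\qquad X_i\ge\min_j\,(c_{ij}+X_j).$$

These inequalities define a mean-payoff game with $O(N^2)$ vertices and integer weights $c_{ij}$ of $O(N)$ bits.

The system is solvable iff all values of this game are at most zero. Indeed, a solution gives the minimizer a stationary strategy under which no cycle has positive weight. Conversely, the minimizer has a stationary strategy that is optimal from every vertex (Ehrenfeucht & Mycielski, 1979; Gurvich, Karzanov & Khachiyan, 1988). If all values are at most zero, this strategy leaves no positive cycle. We obtain a solution by letting $X_i$ be the largest weight of a finite, possibly empty, path from $i$ that follows the strategy.

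This completes the reduction. The stated equivalence follows with the reductions of Zwick and Paterson (1996). ■

## References

Ajtai, M., Komlós, J. & Szemerédi, E. (1983). "Sorting in $c\log n$ parallel steps," *Combinatorica* 3.

Appel, A. & Kosoy, V. (2025). "Regret Bounds for Robust Online Decision Making," *Conference on Learning Theory*.

Chen, X., Li, Y. & Yannakakis, M. (2024). "Computing a Fixed Point of Contraction Maps in Polynomial Queries," *Symposium on Theory of Computing*.

Comăneci, A. & Joswig, M. (2024). "Tropical medians by transportation," *Mathematical Programming* 205.

Condon, A. (1992). "The complexity of stochastic games," *Information and Computation* 96.

Dann, C. & Brunskill, E. (2015). "Sample Complexity of Episodic Fixed-Horizon Reinforcement Learning," *Advances in Neural Information Processing Systems* 28.

Ehrenfeucht, A. & Mycielski, J. (1979). "Positional strategies for mean payoff games," *International Journal of Game Theory* 8.

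Gurvich, V. A., Karzanov, A. V. & Khachiyan, L. G. (1988). "Cyclic games and an algorithm to find minimax cycle means in directed graphs," *USSR Computational Mathematics and Mathematical Physics* 28.

Heger, M. (1994). "Consideration of Risk in Reinforcement Learning," *Proceedings of the 11th International Conference on Machine Learning*.

Heger, M. (1996). "The Loss from Imperfect Value Functions in Expectation-Based and Minimax-Based Tasks," *Machine Learning* 22.

Koenig, S. (2001). "Minimax real-time heuristic search," *Artificial Intelligence* 129.

Korf, R. E. (1990). "Real-time heuristic search," *Artificial Intelligence* 42.

Lazarus, A. J., Loeb, D. E., Propp, J. G., Stromquist, W. R. & Ullman, D. H. (1999). "Combinatorial games under auction play," *Games and Economic Behavior* 27.

Littlestone, N. (1988). "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning* 2.

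Liu, J., Luo, H., Ratliff, L. J. & Zhang, Z. (2026). "Near-Optimal $\sqrt K$-Regret for Online Learning in Uninformed Markov Games," arXiv:2611.01649.

OpenAI (2026a). "Deterministic quasipolynomial-time mean-payoff games," preprint, github.com/openai/math.

OpenAI (2026b). "Turn-Based Stochastic Mean-Payoff Games in Deterministic Quasipolynomial Time," preprint, github.com/openai/math.

Rubinov, A. M. & Singer, I. (2001). "Topical and sub-topical functions, downward sets and abstract convexity," *Optimization* 50.

Telgarsky, M. (2016). "Benefits of depth in neural networks," *Conference on Learning Theory*.

Tian, Y., Wang, Y., Yu, T. & Sra, S. (2021). "Online Learning in Unknown Markov Games," *International Conference on Machine Learning*.

Zwick, U. & Paterson, M. (1996). "The complexity of mean payoff games on graphs," *Theoretical Computer Science* 158.
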